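\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\grad}{\nabla}
\newcommand{\Hess}{\nabla^2}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Torsion and the Best DC Decomposition\\Along a Narrow Valley}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convex component of a DC decomposition acts as a preconditioner for the difference-of-convex algorithm (DCA). We ask how well the best decomposition can precondition a curved valley of stiffness \(\kappa\), and we find three different answers. The least number of iterations needed to travel a fixed distance along the valley is of order \(\kappa\) in the plane, of order \(\kappa^{3/4}\) for a planar valley in dimension at least three, and of order \(\kappa^{1/2}\) for a twisted valley, such as a short arc with nonzero torsion. Thus no decomposition of the Rosenbrock function improves on the order of fixed-step gradient descent, but one does as soon as a decoupled variable is added. The lower bounds hold for every \(C^2\) decomposition with strongly convex first component, for every damping parameter, and for the continuous DCA flow. The matching decompositions are smooth and are built for a given starting point. For twisted valleys we also construct a single decomposition that needs \(O(\kappa^{3/5})\) iterations from all starting points in the valley. Every improvement on the order \(\kappa\) requires a convex component whose Hessian is somewhere much larger than that of the objective.
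\end{abstract}

\noindent\textbf{Keywords.}
DCA, DC decomposition, Hessian metric, iteration complexity, Rosenbrock function, cyclic monotonicity, torsion.

\medskip
\noindent\textbf{MSC 2020.}
90C26, 90C60, 65K05, 26B25, 53A04.

\section{Introduction}
\label{sec:intro}

Let \(f:\R^n\to\R\) be smooth. Call \(g\in C^2(\R^n)\) \emph{admissible} if \(g\) is strongly convex and \(h:=g-f\) is convex. Each admissible \(g\) defines an instance of the difference-of-convex algorithm \cite{PhamLeThi}, namely \(\grad g(x_{k+1})=\grad h(x_k)\). Niu \cite{Niu} studies this iteration as the case \(\eta=1\) of the damped scheme
\begin{equation}
\label{eq:dca}
\grad g(x_{k+1})=\grad g(x_k)-\eta\grad f(x_k),\qquad \eta\in(0,1],
\end{equation}
whose limit as \(\eta\downarrow0\) is the flow
\begin{equation}
\label{eq:flow}
\Hess g(x)\dot x=-\grad f(x).
\end{equation}
He concludes that \(\Hess g\) is a preconditioner, and that near a minimizer a good decomposition is one whose metric matches the curvature of \(f\) without being needlessly large.

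Curvature can be matched at one point. Over a region, however, the matrices \(\Hess g(x)\) must fit together as the Hessian of one convex function. This matters when the stiff directions of \(f\) rotate, and it leads to the question of this paper: \emph{how fast can the best decomposition take DCA along a curved valley?} We consider
\begin{equation}
\label{eq:valley}
f(x)=\phi(x)+\frac{\kappa}{2}\norm{p(x)}^2,\qquad \kappa\to\infty,
\end{equation}
where \(p:\R^n\to\R^{n-1}\) vanishes on a curve, the floor of the valley. This class contains the Rosenbrock function \cite{Rosenbrock} and quadratic penalties for one-dimensional feasible sets. Let \(N^\star(\kappa)\) be the least number of DCA iterations, over all admissible \(g\), needed to descend along a fixed arc of the floor. We prove that
\begin{equation}
\label{eq:summary}
N^\star(\kappa)\asymp
\begin{cases}
\kappa & \text{for a convex arc in }\R^2,\\
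\kappa^{3/4} & \text{for a convex planar arc in }\R^n,\ n\ge3,\\
\kappa^{1/2} & \text{for a twisted arc.}
\end{cases}
\end{equation}
The terms are defined in Section~\ref{sec:setting}.

The choice of a decomposition is a long-standing issue in DC programming; see \cite{LeThiPham}. Bomze and Locatelli \cite{BomzeLocatelli} and Ahmadi and Hall \cite{AhmadiHall} compare decompositions by domination, which orders the convex majorants used in a single step. Pirani \cite{Pirani} optimizes over all smooth decompositions, but for cutting-plane approximation. The sharp rates of \cite{Abbas,Rotaru,GrattonToint} concern the worst case over a class of pairs \((g,h)\), whereas here \(f\) is given and the best pair is sought. General Riemannian metrics that straighten the Rosenbrock valley are used in \cite{WensingSlotine,Bergmann}. For \eqref{eq:valley}, a quadratic \(g\) gives the standard bound \(N^\star=O(\kappa)\). We know of no earlier improvement of this bound, and of no earlier lower bound for this problem that covers all decompositions.

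Several of our tools have precedents. DCA is a Bregman method \cite{Faust}, and convexity of \(g-f\) is the relative smoothness condition of \cite{BBT,LFN}. Building a convex function as a maximum over cyclically monotone data goes back to Rockafellar \cite{Rockafellar}, and interpolation of this kind underlies performance estimation \cite{Taylor}. Bregman kernels have been constructed to produce slow or divergent orbits \cite{Dragomir,BoltePauwels}. Here they are constructed to produce fast orbits of a prescribed objective.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove the three lower bounds in \eqref{eq:summary} for DCA, for the damped scheme and for the flow. The two planar bounds rest on an exact cyclic monotonicity property of the polygon through the iterates.
\item We give a sufficient condition for a sequence in the valley to be a DCA orbit, and use it to attain the lower bounds. The orbit attaining \(\kappa^{3/4}\) backtracks at a dyadic hierarchy of scales. We show that some backtracking is necessary.
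\item We show that a decomposition with \(\Hess g\preceq\Lambda I\) near the valley needs \(\Omega(\kappa^2/\Lambda)\) iterations.
\item For twisted valleys we construct one decomposition that decreases \(f\) by \(\Omega(\kappa^{-3/5})\) in one step from every point of the valley.
\end{enumerate}

Section~\ref{sec:setting} states the main theorem. Section~\ref{sec:lower} proves the lower bounds and Section~\ref{sec:upper} the upper bounds. Section~\ref{sec:uniform} treats arbitrary starting points.

\section{Valley Coordinates and the Main Theorem}
\label{sec:setting}

Throughout, \(\phi\) and \(p\) in \eqref{eq:valley} are \(C^\infty\), and \(\gamma:[0,1]\to\R^n\) is a \(C^\infty\) arc such that, for every \(s\),
\begin{equation}
\label{eq:standing}
p(\gamma(s))=0,\quad \operatorname{rank}Dp(\gamma(s))=n-1,\quad \phi(\gamma(s))=-s,\quad \gamma'(s)\wedge\gamma''(s)\ne0.
\end{equation}
Whenever \((\phi\circ\gamma)'<0\), the third condition can be arranged by reparametrizing \(\gamma\) and shifting and rescaling \(f\). We fix \(\theta\in(0,1)\). Positive constants \(c,C\), and those implicit in \(O\) and \(\asymp\), never depend on \(\kappa\), \(\eta\) or \(g\). All statements are for sufficiently large \(\kappa\). We write
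\[
\delta:=\kappa^{-1/2},\qquad J_s:=Dp(\gamma(s)),\qquad D_u(x',x):=u(x')-u(x)-Du(x)(x'-x).
\]

\begin{definition}
The arc is \emph{planar} if, in suitable affine coordinates,
\[
\gamma(s)=\bigl(\xi(s),\psi(\xi(s)),0,\dots,0\bigr),\qquad \xi'>0,\quad \psi''>0 .
\]
It is \emph{twisted} if there are smooth functions \(q:[0,1]\to\R^n\) and \(\lambda:[0,1]^2\to(0,\infty)\) with
\begin{equation}
\label{eq:twisted}
\ip{q(s)}{\gamma(t)-\gamma(s)}=\lambda(s,t)(t-s)^3 .
\end{equation}
\end{definition}

DCA is affinely invariant, so in the planar case we use the displayed coordinates. If \(\gamma',\gamma'',\gamma'''\) are independent at a point, that is, if the torsion is nonzero, then every short arc around that point is twisted: take for \(q\) the component of \(\gamma'''\) orthogonal to \(\gamma'\) and \(\gamma''\). Hence an analytic arc other than a segment is locally planar or twisted away from finitely many points.

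For admissible \(g\), run \eqref{eq:dca} from \(x_0=\gamma(0)\) and set
\[
N_\eta(g):=\inf\{k:\phi(x_k)\le-\theta\},\qquad N^\star(\kappa):=\inf_g N_1(g).
\]
Since \(f\ge\phi\), at least \(N_\eta(g)\) steps are needed to decrease \(f\) by \(\theta\).

\begin{theorem}
\label{thm:main}
Let \(\alpha=1\) if \(\gamma\) is planar and \(n=2\), let \(\alpha=3/4\) if \(\gamma\) is planar and \(n\ge3\), and let \(\alpha=1/2\) if \(\gamma\) is twisted.
\begin{enumerate}
\item For every admissible \(g\) and every \(\eta\in(0,1]\), one has \(\eta N_\eta(g)\ge c\kappa^\alpha\). The flow \eqref{eq:flow} from \(\gamma(0)\) needs time at least \(c\kappa^\alpha\) to reach \(\{\phi\le-\theta\}\).
\item Some admissible \(g\in C^\infty(\R^n)\) has \(N_1(g)\le C\kappa^\alpha\).
\end{enumerate}
\end{theorem}

\begin{example}
Start on the floor at \(x_1=\frac14\) and stop when \(x_1\) reaches \(\frac34\). The theorem gives
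\[
\begin{array}{lll}
\text{objective}&\text{floor}&N^\star\\ \hline
(1-x_1)^2+\kappa(x_2-x_1^2)^2&(t,t^2)&\asymp\kappa\\
(1-x_1)^2+\kappa(x_2-x_1^2)^2+\kappa x_3^2&(t,t^2,0)&\asymp\kappa^{3/4}\\
(1-x_1)^2+\kappa(x_2-x_1^2)^2+\kappa(x_3-x_2^2)^2&(t,t^2,t^4)&\asymp\kappa^{1/2}
\end{array}
\]
The last floor is twisted for \(t>0\), because \(q=(8s^3,-6s^2,1)\) makes the left side of \eqref{eq:twisted} equal to \((t-s)^3(t+3s)\).
\end{example}

By \eqref{eq:standing}, the map \((-\phi,p)\) is a diffeomorphism from a compact neighborhood \(U\) of the arc onto a solid cylinder around \([0,1]\times\{0\}\). On \(U\) we use the coordinates \((s,a)\) and the level \(\sigma\) given by
\[
s:=-\phi(x),\qquad a:=\sqrt\kappa\,p(x),\qquad \sigma:=-f(x)=s-\tfrac12\norm a^2 .
\]
The \emph{valley} is \(V:=\{x\in U:0\le s\le1,\ \norm a\le2\}\). For \(x\in V\), the distance \(\nu:=\norm{x-\gamma(s)}\) is comparable to \(\norm{p(x)}\). From \(\grad f=\grad\phi+\kappa Dp^\top p\) and \(J_s\gamma'(s)=0\) we obtain
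\begin{equation}
\label{eq:basic}
\nu\le C\delta,\qquad \norm{\grad f(x)}\asymp1+\kappa\nu\le C\sqrt\kappa,\qquad \ip{\grad f(x)}{\gamma'(s)}=-1+O(\nu+\kappa\nu^2).
\end{equation}

Two elementary facts will be used repeatedly. First, the scheme \eqref{eq:dca} is undamped DCA for the admissible function \(g/\eta\). Second, an undamped step \(x\mapsto x^+\) minimizes a majorant of \(f\), so that
\begin{equation}
\label{eq:descent}
f(x^+)\le f(x)+\ip{\grad f(x)}{x'-x}+D_g(x',x)\qquad\text{for all }x'.
\end{equation}

\begin{lemma}
\label{lem:polygon}
Let \(x_0\in V\) with \(f(x_0)\le0\). Up to and including the first iterate with \(\phi\le-\theta\), the polygon through the iterates lies in \(V\), and \(f\) decreases strictly along it. Its edges have length \(o(1)\) as \(\kappa\to\infty\), uniformly in \(g\) and \(\eta\).
\end{lemma}

\begin{proof}
We may take \(\eta=1\). If \(x_k\in V\), then \(e:=x_{k+1}-x_k\ne0\) by \eqref{eq:basic}. For \(x=x_k+te\) with \(0\le t<1\),
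\[
\ip{\grad f(x)}e=\ip{\grad g(x)-\grad g(x_{k+1})}e-\ip{\grad h(x)-\grad h(x_k)}e<0 .
\]
Thus \(\norm a^2\le2s\) along the polygon, which therefore cannot leave \(V\) before \(s\) reaches \(1\). Segments contained in \(V\) have length \(o(1)\), since otherwise a limit of such segments would be a nontrivial segment in the arc. In particular, no edge starting at \(s<\theta\) reaches \(s=1\).
\end{proof}

\section{Lower Bounds for All Decompositions}
\label{sec:lower}

In this section we fix \(g\) and \(\eta\) with \(N:=N_\eta(g)<\infty\) and \emph{replace \(g\) by \(g/\eta\)}. Then \(x_0,\dots,x_N\) is an undamped orbit, \(\Hess g\succeq0\), and \(\Hess g\succeq\eta^{-1}\Hess f\).

\subsection{Stiffness along a chord}

Fix \(0<s_-<s_+<\theta\) such that \(\gamma(s_+)-\gamma(s_-)\) is not parallel to \(\gamma'(s_-)\).

\begin{lemma}
\label{lem:chord}
If \(z_\pm\) lie in sufficiently small fixed neighborhoods of \(\gamma(s_\pm)\), then
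\[
D_g(z_-,x)+D_g(z_+,x)\ge c\kappa/\eta\qquad\text{for all }x\in\R^n .
\]
\end{lemma}

\begin{proof}
Put \(e=z_+-z_-\). Subtracting \(2D_g(\frac{z_-+z_+}2,x)\ge0\) from the left side leaves
\[
\int_0^1\min(t,1-t)\,\Hess g(z_-+te)[e,e]\dd t .
\]
At \(\gamma(s_-)\), the second derivative of \(\frac12\norm p^2\) in the direction \(e\) is \(\norm{J_{s_-}e}^2\ge c\). By continuity, \(\Hess f(z_-+te)[e,e]\ge c\kappa\) on a fixed interval \(0\le t\le t_0\). The claim follows.
\end{proof}

\begin{proposition}
\label{prop:sqrt}
One has \(\eta N\ge c\sqrt\kappa\). If \(\eta=1\) and \(\Hess g\preceq\Lambda I\) on \(U\), then also \(N\ge c\kappa^2/\Lambda\).
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:polygon} we may take for \(z_\pm\) two iterates. Lemma~\ref{lem:chord} with \(x=z_-\) gives
\[
c\kappa/\eta\le D_g(z_+,z_-)\le\ip{\grad g(z_+)-\grad g(z_-)}{z_+-z_-}\le C\sum_{k<N}\norm{\grad f(x_k)} .
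\]
The first claim follows from \eqref{eq:basic}. For the second, note that \(\Lambda\ge c\kappa\). Hence the segment from \(x_k\) to \(x'=x_k-\grad f(x_k)/\Lambda\) lies in \(U\), and \eqref{eq:descent} gives
\begin{equation}
\label{eq:gd}
f(x_k)-f(x_{k+1})\ge\norm{\grad f(x_k)}^2/(2\Lambda).
\end{equation}
As \(f\ge-1\) on \(V\), the Cauchy--Schwarz inequality yields \(\sum_{k<N}\norm{\grad f(x_k)}\le\sqrt{2\Lambda N}\).
\end{proof}

\subsection{Cyclic monotonicity of the DCA polygon}

Attach to the edge \([x_k,x_{k+1}]\), \(0\le k<N\), an affine function \(L_k\) with gradient \(\grad h(x_k)=\grad g(x_{k+1})\). Choose the constant terms so that \(L_k(x_k)=L_{k-1}(x_k)\). Then
\begin{equation}
\label{eq:increment}
L_k-L_{k-1}=E_k,\qquad E_k(x):=-\ip{\grad f(x_k)}{x-x_k}.
\end{equation}

\begin{lemma}
\label{lem:cyclic}
For all \(0\le j,k<N\) and all \(x\in[x_k,x_{k+1}]\),
\[
L_k(x)-L_j(x)\ge\max\{0,\ D_g(x,x_{j+1})-1\}.
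\]
\end{lemma}

\begin{proof}
The left side is affine in \(x\) and the right side is convex. It therefore suffices to take \(x=x_m\) with \(m\in\{k,k+1\}\). Let \(l_m\) be the value at \(x_m\) of the functions attached to the edges containing \(x_m\). Then
\[
l_{m+1}-l_m=\ip{\grad g(x_{m+1})}{x_{m+1}-x_m}=\ip{\grad h(x_m)}{x_{m+1}-x_m}.
\]
By convexity, \(u_m:=l_m-g(x_m)\) is nondecreasing and \(v_m:=l_m-h(x_m)\) is nonincreasing. Since \(u_m-v_m=-f(x_m)\in[0,1]\), the total increase of \(u_m\) is at most \(1\). Now
\[
l_m-L_j(x_m)=D_g(x_m,x_{j+1})+u_m-u_{j+1}=D_h(x_m,x_j)+v_m-v_j .
\]
The middle expression is nonnegative if \(m>j\), and the last is nonnegative if \(m\le j\). The middle expression is always at least \(D_g(x_m,x_{j+1})-1\).
\end{proof}

Thus each \(L_k\) is the largest of all the \(L_j\) on the whole of its own edge, with no discretization error.

\subsection{Planar valleys}

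Assume that \(\gamma\) is planar. Normalize the first coordinate \(\xi\) so that \(\xi(s_-)=0\) and \(\xi(s_+)=1\). Put
\[
\Gamma(\xi):=(\xi,\psi(\xi)+C_0\delta,0,\dots,0),\qquad K(\xi,\xi'):=\psi(\xi')-\psi(\xi)-\psi'(\xi)(\xi'-\xi).
\]
Here \(C_0\) is chosen so that, over \([0,1]\), the second coordinate on \(V\) is smaller than that of \(\Gamma\). If \(x\in V\) has first coordinate \(\xi\) near \([0,1]\), then \eqref{eq:basic} gives
\begin{equation}
\label{eq:planar-basic}
\norm{x-\Gamma(\xi)}\le C\delta,\qquad\norm{\grad f(x)}\le C\sqrt\kappa,\qquad|\ip{\grad f(x)}{\Gamma'(\xi)}|\le C .
\end{equation}
The \emph{crossing} of \([\xi,\xi']\) is the part of the polygon that ends at its first visit to \(\xi'\) and starts at the last preceding visit to \(\xi\).

\begin{lemma}
\label{lem:chain}
Let \(M_0,\dots,M_m\) be among the \(L_k\), where the edges of \(M_0\) and \(M_m\) meet \(\{\xi=0\}\) and \(\{\xi=1\}\) respectively. Let \(\xi_0,\dots,\xi_{m+1}\in[0,1]\), in any order, with \(\xi_0=0\) and \(\xi_{m+1}=1\). Set
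\[
H_j(\xi):=\xi\,(M_m-M_j)(\Gamma(1))+(1-\xi)\,(M_0-M_j)(\Gamma(0)),\qquad Q_j:=(M_j-M_{j-1})\circ\Gamma .
\]
Then
\begin{gather}
H_j(\xi)\ge c\,\xi(1-\xi)\kappa/\eta-CN\qquad(0\le\xi\le1),\label{eq:H-lower}\\
\sum_{j=0}^m\int_{\xi_j}^{\xi_{j+1}}\psi''H_j\dd\xi\le C\sum_{j=1}^m\bigl(|Q_j(\xi_j)|+|Q_j'(\xi_j)|\bigr).\label{eq:H-upper}
\end{gather}
\end{lemma}

\begin{proof}
Let \(z_-\) and \(z_+\) be points of the two edges with \(\xi=0\) and \(\xi=1\). Every difference \(L_k-L_j\) has gradient \(O(N\sqrt\kappa)\). Replacing \(\Gamma(0),\Gamma(1)\) by \(z_-,z_+\) therefore changes \(H_j\) by \(O(N)\). Now \eqref{eq:H-lower} follows from Lemmas~\ref{lem:cyclic} and~\ref{lem:chord}.

Since \(\partial_\xi K(\xi,\xi')=-\psi''(\xi)(\xi'-\xi)\), a primitive of \(\psi''H_j\) is
\[
\Omega_j(\xi):=K(\xi,0)(M_m-M_j)(\Gamma(1))-K(\xi,1)(M_0-M_j)(\Gamma(0)).
\]
As \(\Omega_0(0)=\Omega_m(1)=0\), the left side of \eqref{eq:H-upper} equals
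\[
\sum_{j=1}^m(\Omega_{j-1}-\Omega_j)(\xi_j)=\sum_{j=1}^m\bigl[K(\xi_j,0)Q_j(1)-K(\xi_j,1)Q_j(0)\bigr].
\]
Substitute \(Q_j(t)=Q_j(\xi_j)+(t-\xi_j)Q_j'(\xi_j)+K(\xi_j,t)\,\partial_2(M_j-M_{j-1})\) for \(t=0,1\). The terms containing \(\partial_2(M_j-M_{j-1})\) cancel, and \eqref{eq:H-upper} follows.
\end{proof}

The cancellation removes the normal component of \(\grad f\), which can be of size \(\sqrt\kappa\). Only the tangential component, of size one, remains.

\begin{theorem}
\label{thm:plane}
Let \(\gamma\) be planar. If \(n=2\), or if the first coordinates of the iterates are nondecreasing, then \(\eta N\ge c\kappa\).
\end{theorem}

\begin{proof}
Let the \(M_j\) belong to the successive edges of the crossing of \([0,1]\), and let \(\xi_1,\dots,\xi_m\) be the first coordinates of its interior vertices. By \eqref{eq:increment} and \eqref{eq:planar-basic}, the right side of \eqref{eq:H-upper} is \(O(N)\). The left side is \(\int_0^1\psi''\Sigma\dd\xi\), where \(\Sigma(\xi)\) is the sum of \(\pm H_j(\xi)\) over the edges passing over \(\xi\), with the plus sign for edges that move to the right. By \eqref{eq:H-lower}, it suffices to show that \(\Sigma(\xi)\ge\min_jH_j(\xi)\) for \(\xi\notin\{\xi_j\}\). For nondecreasing iterates \(\Sigma\) has one term, and this is clear.

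Let \(n=2\). The crossing is a simple arc, because \(f\) decreases strictly along it. It therefore separates the strip \(0<\xi<1\) into a lower and an upper component, the lower one lying on its right-hand side. Going up the vertical line through \(\xi\), we consequently meet its edges with the signs \(+,-,+,\dots,+\).

Suppose that edge \(i\) meets this line below edge \(j\). By Lemma~\ref{lem:cyclic}, the affine function \(M_j-M_i\) is nonpositive at the lower intersection and nonnegative at the upper one. The point \(Z=(1-\xi)\Gamma(0)+\xi\Gamma(1)\) lies on the same line and above both, by convexity of \(\psi\) and the choice of \(C_0\). Hence
\[
H_i(\xi)-H_j(\xi)=(M_j-M_i)(Z)\ge0 .
\]
So \(\Sigma(\xi)\) is an alternating sum of an odd number of nonincreasing terms, and it is at least the last of them.
\end{proof}

In higher dimension the projected polygon can cross itself. We then force monotonicity by passing to a coarser scale.

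\begin{theorem}
\label{thm:flat}
If \(\gamma\) is planar, then \(\eta N\ge c\kappa^{3/4}\) in every dimension.
\end{theorem}

\begin{proof}
Let \(m=\lceil\kappa^{1/4}\rceil\) and \(d=1/m\). For \(0\le j\le m\), let \(\mathcal C_j\) be the crossing of \([(j-1)d,(j+1)d]\). Let \(M_j\) belong to an edge on which \(\mathcal C_j\) meets \(\{\xi=jd\}\). For \(1\le j\le m\), put \(\xi_j=(j-\frac12)d\), and let \(N_j\) count the vertices from the first visit to \((j-2)d\) to the first visit to \((j+1)d\). This part of the polygon contains \(\mathcal C_{j-1}\) and \(\mathcal C_j\). Thus
\begin{equation}
\label{eq:block}
\norm{\grad(M_j-M_{j-1})}\le C\sqrt\kappa\,N_j,\qquad\sum_jN_j\le4N .
\end{equation}

Let \(\xi\in[(j-1)d,jd]\), and choose \(x\in\mathcal C_j\) with first coordinate \(\xi\), on the edge of \(L_k\) say. For each vertex \(x_i\) of \(\mathcal C_j\), \eqref{eq:planar-basic} gives \(|E_i(x)|\le C(1+\sqrt\kappa\,d^2)\le C\). By Lemma~\ref{lem:cyclic} and \eqref{eq:increment},
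\[
M_{j-1}(x)\le L_k(x)\le M_j(x)+CN_j .
\]
Moving from \(x\) to \(\Gamma(\xi)\) and using \eqref{eq:block}, we get \(Q_j(\xi)\ge-CN_j\). The same argument on \(\mathcal C_{j-1}\) gives \(Q_j(\xi)\le CN_j\). Also \(|Q_j''|\le C\sqrt\kappa\,N_j\) by \eqref{eq:block}. These bounds on an interval of length \(d\) imply
\[
|Q_j'(\xi_j)|\le CN_j(d^{-1}+\sqrt\kappa\,d)\le C\kappa^{1/4}N_j .
\]
Since the \(\xi_j\) increase, Lemma~\ref{lem:chain} yields \(c\kappa/\eta-CN\le C\kappa^{1/4}N\).
\end{proof}

This proves the discrete part of Theorem~\ref{thm:main}(1). For fixed \(g\), the damped iterates, placed at the times \(k\eta\), converge to the solution of \eqref{eq:flow} uniformly on compact intervals of existence \cite[Theorem~2.2]{Niu}. If the flow reaches \(\{\phi\le-\theta\}\) at time \(T\), then for small \(\eta\) the iterates reach \(\{\phi\le-\theta/2\}\) within \(T/\eta\) steps. The discrete bound for \(\theta/2\) gives \(T\ge c\kappa^\alpha\).

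\section{Construction of Optimal Decompositions}
\label{sec:upper}

Fix a ball \(\mathcal B\) centered at the origin and containing \(U\) in its interior. There is a smooth convex \(\Theta\) that vanishes on \(\mathcal B\) and satisfies \(\Hess\Theta\succeq\Hess f\) outside \(2\mathcal B\): take \(\Theta=\vartheta(\norm x^2)\), with \(\vartheta'\) nonnegative, nondecreasing and growing fast enough. If \(\bar g\) is smooth and strongly convex and \(\bar g-f\) is convex on \(2\mathcal B\), then \(\bar g+\Theta\) is admissible. So it suffices to construct such a \(\bar g\).

For \(\bar g=C\kappa\norm x^2\), each step from \(V\) decreases \(f\) by at least \(c/\kappa\), by \eqref{eq:gd} and \eqref{eq:basic}. Hence \(N^\star\le C\kappa\), which settles the case \(n=2\).

\subsection{Interpolation of a prescribed orbit}

The building block is a convex function that dominates the curvature of \(f\) but grows only quartically, up to a small term, along the floor.

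\begin{lemma}
\label{lem:barrier}
Let \(z\in U\) with \(\norm{p(z)}\le2\delta\), let \(\varrho\ge\delta\), and set
\[
R(x):=\sqrt{\varrho^2+\norm{Dp(z)(x-z)}^2}+\norm{x-z}^2,\qquad B_{z,\varrho}:=C_1\kappa(R^2-\varrho^2).
\]
For a suitable constant \(C_1\), one has \(\Hess B_{z,\varrho}\succeq I\) on \(\R^n\) and \(\Hess B_{z,\varrho}\succeq\Hess f+I\) on \(3\mathcal B\). The function \(B_{z,\varrho}\) and its gradient vanish at \(z\). If \(x,z\in V\) have coordinates differing by \((\Delta s,\Delta a)\), then
\begin{equation}
\label{eq:barrier}
B_{z,\delta}(x)\le C\bigl(\norm{\Delta a}^2+\sqrt\kappa\,|\Delta s|^2+\kappa|\Delta s|^4\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Write \(J=Dp(z)\), let \(r\) denote the square root, and let primes denote derivatives along a unit vector \(e\). Then \(rr''=\norm{Je}^2-r'^2\ge0\). The inequality \((u+v)^2\ge u^2/5-v^2/4\) gives \(R'^2\ge r'^2/5-R\), and \(RR''\ge rr''/5+2R\). Therefore
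\[
\tfrac12(R^2)''\ge\tfrac15\norm{Je}^2+R .
\]
On \(3\mathcal B\), Taylor's formula gives \(\norm{p(x)}\le CR\) and \(\norm{Dp(x)e}^2\le2\norm{Je}^2+CR\). Since \(\kappa R\ge1\), it follows that \(f''+1\le C\kappa(\norm{Je}^2+R)\). This proves the Hessian bounds. The vanishing at \(z\) is immediate. For \eqref{eq:barrier}, combine
\[
R^2-\delta^2\le2\norm{J(x-z)}^2+2\delta\norm{x-z}^2+2\norm{x-z}^4
\]
with \(\norm{J(x-z)}\le\delta\norm{\Delta a}+C\norm{x-z}^2\) and \(\norm{x-z}\le C(|\Delta s|+\delta\norm{\Delta a})\).
\end{proof}

Consider points \(x_0,\dots,x_m\in V\) with coordinates \((s_i,a_i)\) and levels \(\sigma_0<\dots<\sigma_m\). For \(j\ne k\), let \(\sum_i\) run over \(\min(j,k)\le i<\max(j,k)\), and define
\begin{gather*}
F_{ij}:=-\sqrt\kappa\,\ip{a_i}{J_{s_i}(\gamma(s_j)-\gamma(s_i))},\\
P_{jk}:=\sgn(j-k)\sum_iF_{ij},\qquad S_{jk}:=\sum_i\Bigl|\sigma_j-\frac{\sigma_i+\sigma_{i+1}}2\Bigr| .
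\end{gather*}
The quantity \(P_{jk}\) is the contribution of the walls of the valley. Directly from the definition,
\begin{equation}
\label{eq:S}
\sum_i|\sigma_j-\sigma_i|\le2S_{jk},\qquad|\sigma_j-\sigma_k|\le2S_{jk},\qquad S_{jk}\ge\frac{(\sigma_j-\sigma_k)^2}{2\max_i(\sigma_{i+1}-\sigma_i)} .
\end{equation}

\begin{proposition}
\label{prop:interpolation}
There are constants \(\eps_0,A>0\) with the following property. Suppose that \(m\le\kappa\), that for \(i<j\)
\begin{equation}
\label{eq:H1}
\norm{a_j-a_i}^2\le\eps_0(\sigma_j-\sigma_i),\qquad|s_j-s_i|\le2(\sigma_j-\sigma_i),\qquad s_j\ge s_i-\eps_0,
\end{equation}
and that for \(j\ne k\), with \(d:=|s_j-s_k|\),
\begin{equation}
\label{eq:H2}
\tfrac12S_{jk}+P_{jk}\ge A(\sqrt\kappa\,d^2+\kappa d^4).
\end{equation}
Then \(x_0,\dots,x_m\) are consecutive undamped DCA iterates for some admissible \(g\in C^\infty(\R^n)\).
\end{proposition}

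\begin{proof}
Write \(\rho_{ij}=|s_j-s_i|+\norm{a_j-a_i}\). We have the identity
\[
D_f(x_j,x_i)=D_\phi(x_j,x_i)+\tfrac12\norm{a_j-a_i}^2+\sqrt\kappa\,\ip{a_i}{D_p(x_j,x_i)} .
\]
As a function of \((s,a)\), the vector \(x-\gamma(s)\) is bounded by \(C\delta\) and is \(C\delta\)-Lipschitz. The integral form of the Taylor remainder therefore gives
\[
D_p(x_j,x_i)=D_p(\gamma(s_j),\gamma(s_i))+O(\delta\rho_{ij}^2)=-J_{s_i}(\gamma(s_j)-\gamma(s_i))+O(\delta\rho_{ij}^2).
\]
Consequently \(-\ip{\grad f(x_i)}{x_j-x_i}=\sigma_j-\sigma_i+F_{ij}+O(\rho_{ij}^2)\). Define affine functions by
\[
\ell_0=0,\qquad\ell_{i+1}(x)=\ell_i(x)-\ip{\grad f(x_i)}{x-x_i}-\tfrac12(\sigma_{i+1}-\sigma_i).
\]
Summation gives
\[
(\ell_j-\ell_k)(x_j)=S_{jk}+P_{jk}+O\Bigl(\sum_i\rho_{ij}^2\Bigr).
\]

By \eqref{eq:H1} and \eqref{eq:S}, both \(\sum_i\norm{a_j-a_i}^2\) and \(\norm{a_j-a_k}^2\) are at most \(2\eps_0S_{jk}\). In the sum we have \(|s_j-s_i|\le d+\eps_0\). Hence \(\sum_i|s_j-s_i|^2\le8\eps_0S_{jk}\) if \(d\le\eps_0\), and otherwise this sum is at most \(m\le\eps_0^{-4}\kappa d^4\). Put \(g_k:=\ell_k+B_{x_k,\delta}\). Using \eqref{eq:barrier}, we obtain
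\[
g_j(x_j)-g_k(x_j)\ge(1-C\eps_0)S_{jk}+P_{jk}-C\eps_0^{-4}(\sqrt\kappa\,d^2+\kappa d^4).
\]
Choose \(\eps_0\) with \(C\eps_0\le\frac14\), and then \(A=C\eps_0^{-4}\). By \eqref{eq:H2}, \(g_j(x_j)>g_k(x_j)\) for all \(k\ne j\).

Now take the regularized maximum \(\bar g(x):=\mathbb E\max_k(g_k(x)+u_k)\), as in \cite[Ch.~I, \S5]{Demailly}. Here the \(u_k\) are independent, with a smooth even density of sufficiently small support. The function \(\bar g\) is smooth. As an average of maxima, it is strongly convex and \(\bar g-f\) is convex on \(3\mathcal B\). It equals \(g_j\) near \(x_j\). Thus \(\grad\bar g(x_j)=\grad\ell_j\), and \(\grad\bar g(x_{j+1})=\grad\bar g(x_j)-\grad f(x_j)\).
\end{proof}

\subsection{Twisted valleys}

In a twisted valley the orbit rides on the wall, on the side where the restoring force points along \(q\). Every wall contribution then has the favorable sign.

\begin{theorem}
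\label{thm:twisted}
If \(\gamma\) is twisted, then \(N_1(g)\le C\sqrt\kappa\) for some admissible \(g\in C^\infty(\R^n)\).
\end{theorem}

\begin{proof}
By \eqref{eq:twisted}, \(q(s)\) is nonzero and orthogonal to \(\gamma'(s)\). After rescaling \(q\), we can write \(q(s)=-J_s^\top v(s)\) with \(v\) smooth and \(\norm v=1\). Let \(M=\lceil A'\sqrt\kappa\rceil\) with \(A'\ge1\), and for \(0\le i\le M\) set
\[
\tau_i=i/M,\qquad s_i=\tau_i^2,\qquad a_i=\eps\tau_iv(s_i).
\]
Then \(x_0=\gamma(0)\), \(s_M=1\) and \(\sigma_i=(1-\eps^2/2)s_i\). Since \((\tau_j-\tau_i)^2\le|s_j-s_i|\), condition \eqref{eq:H1} holds for a small constant \(\eps\), which we now fix.

By \eqref{eq:S}, \(S_{jk}\ge cMd^2\). Moreover,
\[
F_{ij}=\eps\sqrt\kappa\,\tau_i\lambda(s_i,s_j)(s_j-s_i)^3,
\]
so every term of \(P_{jk}\) is nonnegative. If \(|j-k|\le2\), then \(d\le4\delta\) and \(\kappa d^4\le16d^2\). If \(|j-k|\ge3\), at least \(|j-k|/6\) indices \(i\) lie in the middle third between \(j\) and \(k\). For these, \(\tau_i\ge(\tau_j+\tau_k)/3\) and \(|s_j-s_i|\ge d/9\). Hence
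\[
P_{jk}\ge c\sqrt\kappa\,M|\tau_j-\tau_k|(\tau_j+\tau_k)d^3\ge cA'\kappa d^4 .
\]
In both cases \eqref{eq:H2} holds for a large constant \(A'\), and Proposition~\ref{prop:interpolation} applies.
\end{proof}

\subsection{Planar valleys with a spare dimension}

By Theorem~\ref{thm:plane}, a fast orbit in a planar valley must move backward at times. Ours stores height in a direction transverse to the plane and spends it in short pauses. During a pause it visits the inner wall slightly ahead, and then the outer wall slightly behind. The two wall forces nearly cancel, and because the floor is curved their sum points forward.

\begin{theorem}
\label{thm:backtrack}
If \(\gamma\) is planar and \(n\ge3\), then \(N_1(g)\le C\kappa^{3/4}\) for some admissible \(g\in C^\infty(\R^n)\).
\end{theorem}

\begin{proof}
We choose \(\eps\) small, then \(A'\) large, then \(\kappa\) large. In this proof \(c\) and \(C\) do not depend on \(\eps\) or \(A'\).

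The second basis vector \(e_2\) is not tangent to \(\gamma\), so \(u(s):=-J_se_2/\norm{J_se_2}^2\) is defined. Since \(n-1\ge2\), there is a smooth unit vector \(v(s)\perp u(s)\). Put \(\hat K(s,t):=K(\xi(s),\xi(t))\). Then \(\gamma(t)-\gamma(s)-\hat K(s,t)e_2\) is parallel to \(\gamma'(s)\). Therefore, if \(a_i=b_iu(s_i)+y_iv(s_i)\), then
\begin{equation}
\label{eq:F-planar}
F_{ij}=\sqrt\kappa\,b_i\hat K(s_i,s_j).
\end{equation}
Note that \(0\le\hat K(s,t)\le C(t-s)^2\) and \(\partial_s\hat K(s,t)=-\mu(s,t)(t-s)\), with \(c\le\mu\le C\).

\emph{Step 1: the path.}
If \(r\in(0,1)\) is an odd multiple of \(2^{-l}\), put \(w_r=2^{-l}\). We use those \(r\) for which \(w_r\ge\kappa^{-1/8}\). Let \(\bar s(\sigma)\) start from \(\bar s(0)=0\) and increase to \(1\) with slope \(1/(1-\eps)\), except that it rests at each such \(r\) during an interval \(I_r\) of length \(\eps^2w_r^2\). We call \(I_r\) a \emph{pause}. Then \(\sigma=(1-\eps)\bar s+T\), where \(T(\sigma)\) is the time spent in pauses so far. At most \(\bar s/w\) points \(r\le\bar s\) have \(w_r=w\), so \(T\le\eps^2\bar s\).

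Outside the pauses, let \(s=\bar s\) and \(b=0\). On \(I_r\), with midpoint \(\sigma^r\), let
\[
\chi=\sin\frac{2\pi(\sigma-\sigma^r)}{|I_r|},\qquad s=r-\zeta_r\chi,\qquad b=\beta_r\chi,
\]
where \(\zeta_r=\eps\kappa^{-1/4}w_r^{1/2}\) and \(\beta_r=\eps^2w_r\). These choices give
\begin{equation}
\label{eq:scales}
\frac{\zeta_r}{|I_r|}\le\frac{\kappa^{-1/16}}\eps,\qquad\sqrt\kappa\,\beta_r\zeta_r^2=\eps^2|I_r|,\qquad\sqrt\kappa\,\beta_r\zeta_r=\eps^3\kappa^{1/4}w_r^{3/2}.
\end{equation}
Hence \(s\) is \(2\)-Lipschitz in \(\sigma\), and \(|s-\bar s|\le\kappa^{-1/4}\). The points \(r\), together with \(0\) and \(1\), are \(\kappa^{-1/8}\)-separated. So \(s\in[0,1]\), with \(s\le r\) before \(I_r\) and \(s\ge r\) after \(I_r\).

Define \(y\ge0\) by requiring that the point with coordinates \(s\) and \(a=bu(s)+yv(s)\) have level \(\sigma\). This means
\[
\tfrac12y^2=\eps\bar s-W,\qquad W:=T+(\bar s-s)+\tfrac12b^2\norm{u(s)}^2 .
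\]
The function \(W\) is \(C\)-Lipschitz. By \eqref{eq:scales} and \(w_r\le r\), it satisfies \(|W|\le2\eps^2\bar s\). Thus \(y\) exists and \(y^2\asymp\eps\bar s\).

Compare two levels at distance \(\Delta\sigma\), and evaluate \(\bar s\) at the larger one. Then \((\Delta\bar s)^2\le2\bar s\Delta\sigma\) and \((\Delta W)^2\le C\eps^2\bar s\Delta\sigma\), so
\[
(\Delta y)^2\le\frac{C(\eps\Delta\bar s-\Delta W)^2}{\eps\bar s}\le C\eps\Delta\sigma .
\]
Within a pause, \((\Delta b)^2\le C\beta_r^2\Delta\sigma/|I_r|=C\eps^2\Delta\sigma\). This bound extends to all pairs of levels, because \(b\) vanishes at the ends of the pauses. Hence \(\norm{\Delta a}^2\le C\eps\Delta\sigma\). For small \(\eps\), every sample of the path satisfies \eqref{eq:H1}.

\emph{Step 2: the sample.}
Let \(M=A'\kappa^{3/4}\). Divide \(I_r\) into \(\lceil Mw_r^{3/2}\rceil\) equal parts. Divide each remaining interval into as few equal parts of length at most \(1/M\) as possible. The division points define \(x_0=\gamma(0),\dots,x_m\), with \(s_m=1\). Summing over dyadic \(w\),
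\[
m\le CM+CM\sum_ww^{1/2}\le CM .
\]
All gaps are at most \(1/M\), so \eqref{eq:S} gives \(S_{jk}\ge Md^2/8\).

\emph{Step 3: negative contributions are small.}
Fix \(j\ne k\). Only indices in pauses contribute to \(P_{jk}\). We claim that the contribution of each pause is at least \(-C\eps^2\sum|\sigma_j-\sigma_i|\), the sum being over its contributing indices.

If \(\sigma_j\in I_r\), this holds term by term, since \eqref{eq:F-planar} and \eqref{eq:scales} give
\[
|F_{ij}|\le C\sqrt\kappa\,\beta_r\zeta_r^2\,|\sigma_j-\sigma_i|/|I_r|=C\eps^2|\sigma_j-\sigma_i| .
\]
Suppose that \(\sigma_j\) comes after \(I_r\) and that \(I_r\) contributes. Then \(k<j\), \(s_j\ge r\), and the contributing indices form a final segment of the pause. Pair the indices that are symmetric about \(\sigma^r\). The unpaired ones have \(b_i\ge0\), hence \(F_{ij}\ge0\). A pair with sine values \(\pm\chi\), \(\chi\ge0\), contributes
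\begin{equation}
\label{eq:pair}
\sqrt\kappa\,\beta_r\chi\bigl[\hat K(r-\zeta_r\chi,s_j)-\hat K(r+\zeta_r\chi,s_j)\bigr]
=\sqrt\kappa\,\beta_r\chi\int_{r-\zeta_r\chi}^{r+\zeta_r\chi}\mu(t,s_j)(s_j-t)\dd t .
\end{equation}
As \(s_j\ge r\), this is at least \(-C\sqrt\kappa\,\beta_r\zeta_r^2\chi^3\ge-C\eps^2|I_r|\chi\). The two levels of the pair are at least \(|I_r|\chi/\pi\) apart, so one of them is at least that far from \(\sigma_j\). The claim follows in this case.

If \(\sigma_j\) comes before \(I_r\), the contributing indices form an initial segment, the unpaired ones have \(b_i\le0\), and \(s_j\le r\). Since now \(\sgn(j-k)=-1\), the same estimates apply. By \eqref{eq:S}, any collection of pauses therefore contributes at least \(-S_{jk}/4\) when \(\eps\) is small.

\emph{Step 4: one contribution is large.}
If \(d<8\kappa^{-1/8}\), then \(\kappa d^4\le64\kappa^{3/4}d^2\), and \eqref{eq:H2} follows from \(S_{jk}/4\ge Md^2/32\) for large \(A'\).

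Otherwise, the middle half of the interval between \(s_j\) and \(s_k\) contains a point \(r\) with \(w_r\ge d/4\). The whole pause \(I_r\) lies between \(\sigma_j\) and \(\sigma_k\), and \(|s_j-r|\ge d/4\ge2\zeta_r\). By \eqref{eq:pair}, each of its pairs contributes at least \(c\sqrt\kappa\,\beta_r\zeta_r\chi^2d\) to \(P_{jk}\). The sum of \(\chi^2\) over the pairs is at least \(cMw_r^{3/2}\). By \eqref{eq:scales}, this pause contributes at least
\[
c\eps^3\kappa^{1/4}Mw_r^3d\ge c\eps^3A'\kappa d^4 .
\]
Applying Step 3 to the other pauses, we get \(\frac12S_{jk}+P_{jk}\ge Md^2/32+c\eps^3A'\kappa d^4\). So \eqref{eq:H2} holds for large \(A'\), and Proposition~\ref{prop:interpolation} applies.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Metric Design for Arbitrary Starting Points}
\label{sec:uniform}

The preceding decompositions are fitted to one orbit. In a twisted valley, a large part of the gain is available to all orbits at once. The next result also bounds the dissipation rate of the flow, which is the quantity in the metric DC-PL inequality of \cite{Niu}.

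\begin{theorem}
\label{thm:uniform}
If \(\gamma\) is twisted, there is an admissible \(g\in C^\infty(\R^n)\) such that, for every \(x\in V\),
\[
f(x)-f(x^+)\ge c\kappa^{-3/5},\qquad\grad f(x)^\top\Hess g(x)^{-1}\grad f(x)\ge c\kappa^{-3/5}.
\]
In particular, DCA reaches \(\{\phi\le-\theta\}\) in \(O(\kappa^{3/5})\) steps from every \(x_0\in V\) with \(f(x_0)\le0\).
\end{theorem}

\begin{proof}
Extend \(\gamma\) within the floor, and extend \(q\) keeping it orthogonal to \(\gamma'\) and \(\gamma''\). Then \eqref{eq:twisted} persists on a compact interval \(\mathcal I\) containing \([0,1]\) in its interior. Let \(\omega=\kappa^{-1/5}\), so that \(\delta=\omega^{5/2}\). For a large constant \(A'\), set
\[
\Phi(t,x):=A'\kappa\int_0^t\ip{q(\tau)+\omega^2\gamma'(\tau)}{x-\gamma(\tau)}\dd\tau+B_{\gamma(t),\omega^2}(x),\qquad\bar g(x):=\max_{t\in\mathcal I}\Phi(t,x).
\]
The integral is affine in \(x\). By Lemma~\ref{lem:barrier}, \(\bar g\) is \(1\)-strongly convex, and so is \(\bar g-f\) on \(3\mathcal B\).

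\emph{Step 1: derivatives of the second term.}
Fix \(s\in[0,1]\) and \(x\) with \(\nu:=\norm{x-\gamma(s)}=O(\delta)\), so that \(\nu=o(\omega^2)\). Put \(\rho=|t-s|+\omega\). Call \(\partial_t\) and the \(x\)-derivative along \(\gamma'(s)\) \emph{slow}. The vector \(w=J_t(x-\gamma(t))\) is \(O(\rho^2)\), its slow first derivatives are \(O(\rho)\), and all its first and second derivatives are bounded. Hence \(B=B_{\gamma(t),\omega^2}(x)\) satisfies \(\partial_tB=O(\kappa\rho^3)\).

For small \(|t-s|\) we have \(r:=(\omega^4+\norm w^2)^{1/2}\asymp\rho^2\), because \(J_s\gamma''(s)\ne0\). For any two directional derivatives,
\[
|\partial\partial'r|\le\norm{\partial\partial'w}+\norm{\partial w}\norm{\partial'w}/r .
\]
It follows that, for small \(|t-s|\), all second derivatives of \(B\) are \(O(\kappa)\), and those in two slow directions are \(O(\kappa\rho^2)\).

\emph{Step 2: the Hessian of \(\bar g\).}
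The quantity \(\sgn(s-t)\ip{\gamma'(t)}{\gamma(s)-\gamma(t)}\) is nonnegative for small \(|s-t|\), and so it is always at least \(-C|s-t|^3\). By \eqref{eq:twisted},
\[
\sgn(s-t)\,\partial_t\Phi\ge A'\kappa(c|s-t|^3-C\nu)-C\kappa\rho^3 .
\]
For large \(A'\), every maximizer therefore satisfies \(|t-s|\le C(\omega+\nu^{1/3})=o(1)\). On that range,
\[
\partial_t^2\Phi=-A'\kappa\bigl(3\lambda(t,s)(s-t)^2+\omega^2\norm{\gamma'(t)}^2+o(\rho^2)\bigr)+O(\kappa\rho^2)\le-\kappa\rho^2,
\]
again for large \(A'\), which we now fix. The maximizer is thus unique, interior and nondegenerate. So \(\bar g\) is smooth near \(x\), and
\[
\Hess\bar g(x)[e,e]=\partial_e^2B+\frac{(\partial_t\partial_e\Phi)^2}{|\partial_t^2\Phi|}.
\]
For unit \(e\) we have \(\partial_t\partial_e\Phi=O(\kappa)\). For \(e=\gamma'(s)\) this improves to \(O(\kappa\rho^2)\), since \(\ip{q(t)}{\gamma'(s)}=O(|t-s|^2)\). Hence
\begin{equation}
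\label{eq:uniform-hessian}
\Hess\bar g(x)\preceq C\omega^{-7}I,\qquad\Hess\bar g(x)[\gamma'(s),\gamma'(s)]\le C\omega^{-3}\quad\text{if }\nu\le3\omega^3 .
\end{equation}
Mollify \(\bar g\) at a sufficiently small scale and add \(\Theta\). The result is a smooth admissible \(g\). It satisfies the first bound in \eqref{eq:uniform-hessian} within distance \(\delta\) of \(V\), and the second for \(\nu\le2\omega^3\).

\emph{Step 3: descent.}
Let \(x\in V\) and \(s=-\phi(x)\). If \(\nu\le\omega^3\), take \(e=\omega^3\gamma'(s)\). If \(\nu>\omega^3\), take \(e=-\omega^5\grad f(x)/\norm{\grad f(x)}\). In both cases \eqref{eq:basic} and \eqref{eq:uniform-hessian} give
\[
\ip{\grad f(x)}e\le-c\omega^3,\qquad\Hess g(x+\tau e)[e,e]\le C\omega^3\quad(0\le\tau\le c).
\]
The first claim follows from \eqref{eq:descent} with \(x'=x+\tau e\) and a small constant \(\tau\). The second follows from \(\grad f^\top(\Hess g)^{-1}\grad f\ge\ip{\grad f}e^2/\Hess g[e,e]\). Lemma~\ref{lem:polygon} and \(f\ge-1\) on \(V\) give the iteration bound.
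\end{proof}

\paragraph{Design principle.}
Near the valley, \(\Hess f\) is of size \(\kappa\). By Proposition~\ref{prop:sqrt}, every decomposition whose Hessian is also of size \(\kappa\) needs \(\Omega(\kappa)\) iterations. This includes all decompositions \(g=g_1+\kappa g_2\) with fixed \(g_1,g_2\), and hence all those obtained by splitting \(\phi\) and the penalty separately. Attaining the order \(\sqrt\kappa\) requires an eigenvalue of \(\Hess g\) of size at least \(c\kappa^{3/2}\). So curvature matching, which governs the local rate at a minimizer, is not the right guide along a curved valley. There, progress along the floor must be bought with a large excess of curvature elsewhere.

\section{Conclusion}

The cost of following a narrow valley with the best DC decomposition is determined by the affine geometry of its floor and by the ambient dimension. In the plane the polygon of iterates cannot cross itself, and this rules out any gain in order over fixed-step gradient descent. A spare dimension allows backtracking and lowers the exponent from \(1\) to \(3/4\). Torsion lowers it to \(1/2\), and no curved valley permits less.

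These results count convex subproblems. The fast decompositions use a description of the floor, and we make no claim about the cost of constructing them or of solving their subproblems. The lower bounds are proved for \(C^2\) components and do not cover a nonsmooth \(h\) with a free choice of subgradients. Finally, when one decomposition must serve all starting points in a twisted valley, we have shown only that the optimal exponent lies between \(1/2\) and \(3/5\).

\end{document}
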